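\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{condition}{Condition}
\newtheorem{conjecture}{Conjecture}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\wh{\widehat}
\def\cB{\mathcal{B}}
\def\cC{\mathcal{C}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\tr}{tr}

\title{Learning Hidden Markov Models at the Minimax Rate\\ in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a rank condition, the spectral algorithm of Hsu, Kakade and Zhang learns the law of $t$ observations from a hidden Markov model (HMM) to $L_1$ error $\epsilon$. Its sample size is $t^2/\epsilon^2$ times a polynomial in the size and conditioning of the model. Under the same condition, we give a polynomial-time algorithm whose leading term is $O(mn/\epsilon^2)$ sequences, for $m$ states and $n$ symbols. This term involves neither the horizon nor any singular value, and it is minimax optimal. The output is an $m$-state HMM, and no mixing is assumed. The lower-order term is polylogarithmic in $t$ for a stationary start and nearly linear in $t/\epsilon$ for a general start. For general starts, a second algorithm reduces the dependence on the horizon to $\exp(O(\sqrt{\log t\log n}))$. Under the hypergraphic planted clique conjecture, no polynomial-time learner improves on this except in the constant.
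\end{abstract}

\section{Introduction}

An HMM with $m$ states and $n\ge m$ symbols has $O(mn)$ parameters. With unlimited computation, a tournament over a grid of parameters learns the law of its first $t$ observations to $L_1$ error $\epsilon$ from $O(mn\log(nt/\epsilon)/\epsilon^2)$ sequences \cite{DL}. Efficient learning is believed to be impossible in general, because HMMs can encode noisy parities \cite{MR}. Hsu, Kakade and Zhang \cite[Theorem 6]{HKZ} showed that under a rank condition a simple spectral algorithm succeeds with
\begin{equation}\label{eq:hkz}
O\left(\frac{t^2}{\epsilon^2}\left(\frac{m}{\sigma_m(O)^2\sigma_m(P_{2,1})^4}+\frac{m\,n_0}{\sigma_m(O)^2\sigma_m(P_{2,1})^2}\right)\log\frac1\eta\right)
\end{equation}
sequences. Here $O$ is the observation matrix, $P_{2,1}$ is the joint law of the first two symbols, $n_0\le n$ is an effective alphabet size, and $\eta$ is the failure probability. We ask how much of the distance between these two bounds is the price of efficiency.

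We prove three results. In this summary $K$ is a fixed polynomial in $n$, $1/\sigma_m(P_{2,1})$ and logarithms, and $\eta$ is constant.

First, efficiency costs nothing in the leading term. Under the rank condition alone, an $m$-state HMM with error $\epsilon$ can be found in polynomial time from
\[
O(mn/\epsilon^2)+Kt/\epsilon
\]
sequences. If the chain starts from a stationary law, $O(mn/\epsilon^2)+K$ sequences suffice. The chain may be periodic or reducible, and its parameters may lie on the boundary of the simplex. Every learner needs $\Omega(mn/\epsilon^2)$ sequences.

Second, for general starts, a variant of the algorithm needs only $K\epsilon^{-2}\exp(\sqrt{6\ln t\ln n})$ sequences. For a fixed model this replaces the $t^2$ in \eqref{eq:hkz} by $t^{o(1)}$.

Third, this dependence on $t$ is the right one. If the hypergraphic planted clique conjecture holds, no polynomial-time learner succeeds with $K\exp(\frac1{20}\sqrt{\ln t\ln n})$ sequences, whatever the degree of $K$.

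The method uses a spectral estimate only as a point around which to linearize. Near that point, the law of a short window of observations is close to a low-degree polynomial in the parameters, so it can be fitted in Hellinger distance by a convex program. The near-optimal solutions of this program form a convex confidence set. The main step is to show that the law of the \emph{whole} sequence is almost an affine function of the parameters on this set. What remains is density estimation in a linear space of dimension $O(mn)$, and a change of density removes all condition numbers from that problem.

We have not optimized the degree of $K$, so \eqref{eq:hkz} can still be the smaller bound when $t$ and $1/\epsilon$ are both small. We treat joint probabilities only, and not the conditional guarantee of \cite[Theorem 7]{HKZ}.

\subsection{Related Work}

Spectral learning has been extended to reduced-rank models \cite{SBG}, to projected observations \cite{FRU}, and to parameter recovery with large alphabets \cite{AHK}. In these analyses inverse singular values multiply $1/\epsilon^2$, and errors accumulate linearly along the sequence. Conditional queries make the rank condition unnecessary \cite{KKMZ,LM}, but they are a stronger form of access.

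Sharp rates are known for some neighboring problems. Han, Jiang and Wu \cite{HJW} find the optimal next-symbol prediction risk for stationary HMMs, with a running time whose exponent is $O(m^2+mn)$. Abraham, Gassiat and Naulet \cite{AGN} find minimax rates for the parameters of two-state models. Shekhtman et al.\ \cite{SZZMT} analyze exact maximum likelihood from many trajectories without mixing. We know of no earlier polynomial-time learner for the class of \cite{HKZ} that attains the minimax leading term. The hardness results of \cite{MR,SKLV,HJW} concern HMMs without a quantitative rank condition, whereas our hard instances satisfy one.

Several of our tools are borrowed.
\begin{itemize}
\item The initial estimate is the simultaneous diagonalization method of \cite{MR,AHK}. Refining a rough estimate by linearization goes back to Le Cam; see \cite{DGL,MRKW} for two-step estimators of HMMs. Likelihoods of short blocks were used by Ryd\'en \cite{Ryden}.
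\item Exponential forgetting under observability is due to Golowich, Moitra and Rohatgi \cite{GMR}, as is the idea of tracking the square root of a divergence. Subadditivity of Hellinger distance along a sequence appears in \cite{Jayram}. We include short proofs of the versions we need.
\item The change of density is Lewis's \cite{Lewis}, computed by the iteration of Cohen and Peng \cite{CP}.
\item Our reduction uses the rejection kernels of \cite{HWX,BBH}.
\end{itemize}

\section{Preliminaries}

\subsection{Hidden Markov Models}

An HMM $\theta=(\pi,T,O)$ has hidden states $h_s\in[m]$ and observations $x_s\in[n]$, where $n\ge\max(m,2)$. The vector $\pi$ is the law of $h_1$. The column-stochastic matrices $T$ and $O$ give the laws of $h_{s+1}$ and of $x_s$ given $h_s$. Put $O_x=\diag(O_{x,1},\dots,O_{x,m})$ and $A_x=TO_x$. For a word $w=x_1\cdots x_a$, put $A_w=A_{x_a}\cdots A_{x_1}$. If the chain starts from $\nu$, its first $a$ observations have law
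\[
P^a_\nu(w)=\mathbf 1^\top A_w\nu .
\]
The target is $P=P_\theta=P^t_\pi$. Primes mark the same objects for other parameters $(T',O')$.

\subsection{Notation}

For functions on words, $\|f\|_1=\sum_w|f(w)|$. For $f,g\ge0$, not necessarily normalized, let $H^2(f,g)=\sum_w(\sqrt{f(w)}-\sqrt{g(w)})^2$. Then $H$ is a metric and $H^2(f,g)\le\|f-g\|_1$. The largest absolute entry of an array is $|\cdot|_\infty$, and $\le$ between arrays is entrywise. We write $X^+$ for the pseudo-inverse, $\|y\|_\Sigma=(y^\top\Sigma y)^{1/2}$, and $S_a=\sum_{i=0}^{a-1}T^i$.

For a matrix-valued function $X$ on words of a fixed length, let $\|X\|=\max_h\sum_w\|X(w)e_h\|_1$. The concatenation $(X\star Y)(uw)=Y(w)X(u)$ satisfies $\|X\star Y\|\le\|X\|\,\|Y\|$. Write $A^{(a)}$ for the function $w\mapsto A_w$ on $[n]^a$. Then $A^{(a+b)}=A^{(a)}\star A^{(b)}$ and $\|A^{(a)}\|=1$.

\subsection{Assumptions}

The joint law of $(x_2,x_1)$ is the matrix $P_{2,1}=OT\diag(\pi)O^\top$.

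\begin{condition}[Rank]\label{c:rank}
The $m$-th singular value of $P_{2,1}$ is at least $\sigma>0$.
\end{condition}

This holds for some $\sigma$ exactly when $\pi>0$ and $O,T$ have rank $m$, which is the assumption of \cite{HKZ}. We have $\|O\|_2,\|OT\|_2\le\sqrt m$, and a nonnegative matrix whose entries sum to one has spectral norm at most one. Hence $\sigma\le1$ and
\begin{equation}\label{eq:cons}
\sigma_m(O)\ge\sigma,\qquad \sigma_m(T)\ge\sigma/\sqrt m,\qquad \pi\ge\sigma/m .
\end{equation}

The next condition lets us treat general and stationary starts together.

\begin{condition}[Occupancy]\label{c:occ}
The integer $\tau\in[1,t-2]$ satisfies $S_\tau\pi/\tau\ge\sigma/m$.
\end{condition}

It is not an additional restriction, since $\tau=1$ always qualifies by \eqref{eq:cons}. If $T\pi=\pi$, then $\tau=t-2$ qualifies.

\subsection{Learning Model}

The learner is given $m,\sigma,\tau,\epsilon,\eta$ and independent sequences from $P$, where $t\ge3$. It returns an efficiently evaluable function $\wh P$ and aims for $\|\wh P-P\|_1\le\epsilon$. Our outputs are also probability distributions that can be sampled efficiently. Running time counts arithmetic operations. Our algorithms use at most three batches of $N$ sequences. Put
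\[
\kappa=\frac{2n}{\sigma}\ln\frac{Nt}{\eta}.
\]
From now on $K$ denotes $\kappa$ raised to an absolute constant, which may change between occurrences.

Unlike \cite{HKZ}, we read whole sequences and not only their first three symbols. Some change of this kind is necessary. Consider two states with uniform start, each emitting its own label with probability $2/3$ and the other label otherwise. Let the switching probability be either $0$ or $1/t$. The two laws of the first triple have entries at least $1/27$ and differ by $O(1/t)$, so telling them apart takes $\Omega(t^2)$ triples. Yet for large $t$ the full laws are a constant distance apart. With constant probability the second chain switches exactly once, in the middle third, and this shows in the symbol frequencies of the outer thirds.

\section{Local Representations of Hidden Markov Models}

\subsection{Definition}

Set
\[
\gamma=\frac{\sigma}{2\sqrt m},\qquad \nu_0=\frac{\sigma}{2mt},\qquad
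\ell=1+\left\lceil\frac4{\gamma^2}\ln\frac{Nt}{\nu_0}\right\rceil,\qquad r=\frac1{2n\ell},\qquad d=m^2+mn .
\]
Note that $\ell\le K$. A \emph{window} is a word of length $\ell$.

Fix a stochastic pair $(T_0,O_0)$ and a radius $\delta\le r/2$. Let $\cB$ be the set of stochastic pairs $(T_0,O_0)+v$ with $v\in\R^d$ and $|v|_\infty\le\delta$. In this section we assume $(T,O)\in\cB$. By \eqref{eq:cons}, $\|Oy\|_1\ge2\gamma\|y\|_1$ for all $y$, and also $2n\delta\le\gamma$. This and a telescoping sum show that all members of $\cB$ satisfy
\begin{equation}\label{eq:box}
\|O'y\|_1\ge\gamma\|y\|_1,\qquad \|A'^{(a)}-A''^{(a)}\|\le4na\delta .
\end{equation}

For a window $w$, the quantity $\mathbf 1^\top A'_we_h$ at $(T',O')=(T_0,O_0)+v$ is a polynomial $\sum_\alpha v^\alpha F_{h,\alpha}(w)$ in $v$. Its coefficients are nonnegative. Define the positive envelope
\[
G=\sum_{h,\alpha}r^{|\alpha|}F_{h,\alpha},\qquad\text{so that}\qquad \|G\|_1=m\big((1+mr)(1+nr)\big)^\ell\le3m .
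\]
Fix a degree $k\ge1$, and let $\xi=2(\delta/r)^{k+1}+1/(Nt)\le1$. A \emph{coefficient vector} is an array $c=(c_{h,\alpha})_{h\in[m],\,|\alpha|\le k}$ with $|c_{h,\alpha}|\le\delta^{|\alpha|}$. It has at most $2md^k$ entries. It defines
\[
f_c=2\xi G+\sum_{h,\,|\alpha|\le k}c_{h,\alpha}F_{h,\alpha},\qquad g_c=\max(f_c,\xi G),
\]
and $\xi G\le g_c\le3G$. We say that $c$ \emph{represents} a distribution $Q$ on windows if $\xi G\le f_c-Q\le3\xi G$. In that case $g_c=f_c$ and $\|f_c-Q\|_1\le9m\xi$.

A function $g\ge0$ on windows has a \emph{kernel} $g(x|u)=g(ux)/\sum_yg(uy)$, for $u\in[n]^{\ell-1}$. We take it to be uniform when the denominator is zero.

\subsection{Basic Properties}

The first lemma places all nearby window laws in one affine family.

\begin{lemma}[Truncation]\label{l:trunc}
Let $(T',O')=(T_0,O_0)+v\in\cB$, and let $\mu,\mu_0$ be probability vectors.
\begin{enumerate}
\item The vector $c_{h,\alpha}=\mu_hv^\alpha$ represents $P'^\ell_\mu$.
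\item If $k=1$ and $|\mu-\mu_0|_\infty\le\delta$, then $P'^\ell_\mu$ is also represented by
\begin{equation}\label{eq:affine}
c_{h,0}=\mu_h,\qquad c_{h,\alpha}=\mu_{0,h}v^\alpha\quad(|\alpha|=1),
\end{equation}
which is affine in $(\mu,T',O')$.
\end{enumerate}
\end{lemma}

The next two lemmas pass from windows to long sequences. They are written for $(T,O)$ and hold for every member of $\cB$. Let $\nu\ge\nu_0$ be a probability vector, and let $q_\nu$ be the kernel of $P^\ell_\nu$.

\begin{lemma}[Forgetting; cf.\ \cite{GMR}]\label{l:forget}
For any initial law and any $s\ge\ell$,
\[
\E\,\big\|\Pr[x_s=\cdot\mid x_{1:s-1}]-q_\nu(\cdot\,|\,x_{s-\ell+1:s-1})\big\|_1\le\frac1{Nt}.
\]
\end{lemma}

\begin{lemma}[Extension]\label{l:extend}
Let $a\ge\ell$, and let $b$ be a probability vector with $S_{a-\ell+1}b\le\Lambda\nu$. Let $Q$ be the law on $[n]^a$ that draws $\ell-1$ symbols from $P_b^{\ell-1}$ and continues with the kernel of some $g\ge0$. Then
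\[
\|P^a_b-Q\|_1^2\le\frac{32a}{Nt}+128\,\Lambda\,H^2(P^\ell_\nu,g).
\]
\end{lemma}

A direct bound on the linearization error of $A^{(t)}$ is of order $t^2n^2\delta^2$. The last lemma saves almost a factor of $t$ whenever distances grow like the square root of the length.

\begin{lemma}[Linearization]\label{l:lin}
Let $(T',O'),(T'',O'')\in\cB$ and $\varrho\ge4n^2\delta^2$. Suppose that $\|A'^{(a)}-A''^{(a)}\|^2\le a\varrho$ for all $a\le t$. Let $R_a$ be $A'^{(a)}$ minus its first-order Taylor approximation around $(T'',O'')$. Then $\|R_t\|\le t\varrho\,(1+\lceil\log_2t\rceil)$.
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Lemma \ref{l:trunc}]
The terms of degree above $k$ are bounded in absolute value by $\sum_{h,|\alpha|>k}\delta^{|\alpha|}F_{h,\alpha}\le(\delta/r)^{k+1}G$. In the second part, replacing $\mu$ by $\mu_0$ in the linear terms adds at most $(\delta^2/r)G\le(\delta/r)^2G$. In both cases $|f_c-2\xi G-P'^\ell_\mu|\le\xi G$.
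\end{proof}

\begin{proof}[Proof of Lemma \ref{l:forget}]
Condition on $x_{1:s-\ell}$, and let $b$ be the resulting law of $h_{s-\ell+1}$. It suffices to bound
\begin{equation}\label{eq:forget}
\sum_{u,x}\big|P^\ell_b(ux)-P_b^{\ell-1}(u)\,q_\nu(x|u)\big| .
\end{equation}
Run the chain from $\nu$, and define
\[
Y=b_{h_1}/\nu_{h_1},\qquad Y_i=\E[Y\mid x_{1:i-1},h_i],\qquad V_i=\Var(Y_i\mid x_{1:i-1}).
\]
The difference inside \eqref{eq:forget} equals $P^{\ell-1}_\nu(u)\Cov(Y_\ell,1[x_\ell=x]\mid u)$. So \eqref{eq:forget} is at most $\E\sqrt{V_\ell}$. Also $V_1\le1/\nu_0$. The Markov property gives $Y_{i+1}=\E[Y_i\mid x_{1:i},h_{i+1}]$, and hence $V_{i+1}\le\Var(Y_i\mid x_{1:i})$.

Now condition on $x_{1:i-1}$. If $V_i=0$ then $V_{i+1}=0$. Otherwise standardize $Y_i$ to a function $f$ of $h_i$ with mean zero and variance one. Let $p^{(j)}_x=\E[f^j1[x_i=x]]$ for $j=0,1,2$, and put
\[
y_x=\tfrac12\big(p_x^{(0)}+p_x^{(2)}\big),\qquad z_x=\Big(\big(p_x^{(1)}\big)^2+\tfrac14\big(p_x^{(0)}-p_x^{(2)}\big)^2\Big)^{1/2}.
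\]
Then $\sum_xy_x=1$. By \eqref{eq:box},
\[
\sqrt2\sum_xz_x\ge\|p^{(1)}\|_1+\tfrac12\|p^{(0)}-p^{(2)}\|_1\ge\gamma\,\E\big[|f|+\tfrac12|1-f^2|\big]\ge\gamma\,\E\tfrac{1+f^2}2=\gamma .
\]
By Cauchy--Schwarz,
\[
\E\sqrt{\Var(f\mid x_i)}=\sum_x\sqrt{p_x^{(0)}p_x^{(2)}-\big(p_x^{(1)}\big)^2}=\sum_x\sqrt{(y_x-z_x)(y_x+z_x)}\le\sqrt{1-\gamma^2/2}.
\]
Therefore $\E\sqrt{V_\ell}\le e^{-\gamma^2(\ell-1)/4}\nu_0^{-1/2}\le1/(Nt)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:extend}]
Take expectations under $P_b^a$. Let $Y_s=(Q(x_{1:s})/P^s_b(x_{1:s}))^{1/2}$, so that $Y_{\ell-1}=1$. Let $\chi_s$ be the squared Hellinger distance between the two conditional laws of $x_s$ given the past. Given the past, $Y_s=yR$ with $y=Y_{s-1}$, $\E(1-R)=\chi_s/2$ and $\E(1-R)^2\le\chi_s$. If $y\le1$, then
\[
\E(1-yR)^2\le(1-y)^2+y(1-y)\chi_s+y^2\chi_s\le(1-y)^2+\chi_s .
\]
If $y>1$, then $(1-yR)_+^2\le(1-R)^2$. In both cases $(1-Y_s)_+^2$ grows by at most $\chi_s$ in conditional expectation. Thus
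\[
\|P^a_b-Q\|_1^2=\big(2\,\E(1-Y_a^2)_+\big)^2\le16\,\E(1-Y_a)_+^2\le16\sum_{s=\ell}^a\E\chi_s .
\]
Let $u_s=x_{s-\ell+1:s-1}$. Lemma \ref{l:forget} gives $\E\chi_s\le2/(Nt)+2\,\E H^2(q_\nu(\cdot|u_s),g(\cdot|u_s))$. The laws of the $u_s$ sum to at most $\Lambda P_\nu^{\ell-1}$. Finally,
\[
\sum_uP_\nu^{\ell-1}(u)\,H^2\big(q_\nu(\cdot|u),g(\cdot|u)\big)\le4H^2(P_\nu^\ell,g).
\]
This follows from the Euclidean inequality $\|y\|\cdot\big\|y/\|y\|-z/\|z\|\big\|\le2\|y-z\|$, applied to $y=\sqrt{P^\ell_\nu(u\,\cdot)}$ and $z=\sqrt{g(u\,\cdot)}$. When $z=0$, it holds with any unit vector in place of $z/\|z\|$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:lin}]
We have $R_1(x)=(T'-T'')(O'_x-O''_x)$, so $\|R_1\|\le4n^2\delta^2\le\varrho$. With $E_a=A'^{(a)}-A''^{(a)}$, the product rule gives
\[
R_{a+b}=R_a\star A''^{(b)}+A''^{(a)}\star R_b+E_a\star E_b .
\]
Hence $\|R_{a+b}\|\le\|R_a\|+\|R_b\|+(a+b)\varrho$. Split each length into two nearly equal parts and use induction.
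\end{proof}

\section{Minimax Learning of Hidden Markov Models}

\subsection{Algorithm}

There are two algorithms, and they share their first two steps. \textsc{ProperHMM} uses $k=1$ and $\beta=\tau$. \textsc{WindowHMM}$(k)$ uses $\tau=1$ and $\beta=t$. The parameter $\beta$ controls how windows are weighted. Set
\[
\delta=\frac{\kappa^{C_1}}{\sqrt{N\tau}},\qquad \rho=\kappa^{C_2}\Big(\xi+\frac{d^k}{N\beta}\Big),
\]
with the absolute constants $C_1,C_2$ of Lemmas \ref{l:good} and \ref{l:like}. To \emph{invert} a vector $p\in\R^n$ means to project $O_0^+p$ onto the probability simplex.

\begin{enumerate}
\item \textbf{Initial estimate.} Pool the triples that start at times $1,\dots,\tau$ in the first batch, and compute $(T_0,O_0)$ from them as in Appendix \ref{a:pilot}. Invert the empirical law of $x_1$ to get $\pi_0$.

\item \textbf{Window likelihood.} Let $t'=t-\ell+1$. For $s\le t'$ let $\omega_s=1/(Z\max(s,\beta))$, with $Z$ chosen so that the weights sum to one. Let $\wh\E\phi$ be the average of $\sum_s\omega_s\phi(x_{s:s+\ell-1})$ over the second batch. Call a coefficient vector \emph{admissible} if $f_c\ge\xi G$ on every window in this batch. On the polytope of admissible vectors, define the concave function
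\[
\cL(c)=\wh\E\ln f_c-\|g_c\|_1 .
\]
\end{enumerate}

\textsc{WindowHMM}$(k)$ now finds $\wh c$ that maximizes $\cL$ to within $\rho$. It returns the law that draws $\ell-1$ symbols from the HMM $(\pi_0,T_0,O_0)$ and continues with the kernel of $g_{\wh c}$.

\textsc{ProperHMM} takes two further steps.

\begin{enumerate}
\setcounter{enumi}{2}
\item \textbf{Confidence set.} Invert the law of the first symbol of a window under $\wh\E$ to get $\mu_0$. Let $\Theta$ be the polytope of triples $\vartheta=(\mu,T',O')$ such that $(T',O')\in\cB$ and $\mu$ is a probability vector with $\mu\ge\nu_0$ and $|\mu-\mu_0|_\infty\le\delta$. Through \eqref{eq:affine}, $\cL$ is a concave function on $\Theta$. Find $\vartheta_1=(\mu_1,T_1,O_1)$ that maximizes it to within $\rho$, and put
\[
\cS=\{\vartheta\in\Theta:\cL(\vartheta)\ge\cL(\vartheta_1)-2\rho\}.
\]
Let $\cC$ be the convex set of HMMs $(\pi',T',O')$ with $|\pi'-\pi_0|_\infty\le\delta\sqrt\tau$ and $(\mu,T',O')\in\cS$ for some $\mu$. Put $\theta_1=(\pi_0,T_1,O_1)$.

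\item \textbf{Linear correction.} Regard $P_{\theta'}(w)$, for $w\in[n]^t$, as a polynomial in the entries of $\theta'$. With $D=1+m+d$, define vectors in $\R^D$ by
\[
\psi(w)=\big(P_{\theta_1}(w),\nabla P_{\theta_1}(w)\big),\qquad y(\theta')=(1,\theta'-\theta_1).
\]
For $\Sigma\succ0$, let
\[
z_\Sigma(w)=\frac{\psi(w)}{\|\psi(w)\|_{\Sigma^{-1}}},\qquad \Phi(\Sigma)=\frac IN+\sum_wz_\Sigma(w)\psi(w)^\top,
\]
where $0/0=0$. Compute $\Sigma$ and $\wh\Gamma$ such that $\Gamma=\Phi(\Sigma)$ satisfies
\begin{equation}\label{eq:lewis}
\tfrac12\Sigma\preceq\Gamma\preceq2\Sigma,\qquad\|\wh\Gamma-\Gamma\|_2\le1/(100N).
\end{equation}
Let $\wh z$ be the average of $z_\Sigma$ over the third batch. Return $\wh\theta\in\cC$ that approximately minimizes $J(\theta')=\|\wh\Gamma y(\theta')-\wh z\|_{\Sigma^{-1}}$.
\end{enumerate}

If $t<2\ell$, steps 2 and 3 are skipped. Then \textsc{WindowHMM} returns $(\pi_0,T_0,O_0)$. \textsc{ProperHMM} takes this HMM as $\theta_1$, and replaces membership in $\cS$ by $(T',O')\in\cB$ in the definition of $\cC$. Section \ref{s:comp} explains how each step is carried out in polynomial time.

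\subsection{Main Results}

Throughout, $0<\epsilon,\eta<1$. The conditions on $N$ below involve $N$ on the right only through the logarithm in $\kappa$.

\subsubsection{The Minimax Rate}

\begin{theorem}\label{t:main}
For a sufficiently large absolute constant $C$, suppose that Conditions \ref{c:rank} and \ref{c:occ} hold and that
\[
N\ \ge\ C\,\frac{mn}{\epsilon^2}\ln\frac2\eta\ +\ \kappa^C\frac{t}{\tau\epsilon}.
\]
Then \textsc{ProperHMM} runs in time polynomial in $N$ and $t$. With probability at least $1-\eta$, it returns an $m$-state HMM $\wh\theta$ with $\|P_{\wh\theta}-P\|_1\le\epsilon$.
\end{theorem}

The case $\tau=1$ covers every model treated in \cite[Theorem 6]{HKZ}. For a stationary start we may take $t/\tau\le3$. Since $2\kappa^C/\epsilon\le\epsilon^{-2}+\kappa^{2C}$, this gives the following after enlarging $C$.

\begin{corollary}\label{c:stat}
If Condition \ref{c:rank} holds and $T\pi=\pi$, the conclusion of Theorem \ref{t:main} holds whenever $N\ge C\,mn\,\epsilon^{-2}\ln(2/\eta)+\kappa^C$.
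\end{corollary}

\subsubsection{Long Horizons from a General Start}

\begin{theorem}\label{t:horizon}
For a sufficiently large absolute constant $C$, suppose that Condition \ref{c:rank} holds, that $k\ge1$, and that
\[
N\ \ge\ \kappa^C\left(\frac{d^k}{\epsilon^2}+\Big(\frac t{\epsilon^2}\Big)^{2/(k+1)}\right).
\]
Then \textsc{WindowHMM}$(k)$ runs in time polynomial in $N$ and $t$. With probability at least $1-\eta$, its output satisfies $\|\wh P-P\|_1\le\epsilon$. For $k=\lceil\sqrt{2\ln t/\ln d}\,\rceil$, it suffices that
\[
N\ \ge\ \kappa^{C+2}\,\epsilon^{-2}\exp\big(\sqrt{6\ln t\,\ln n}\big).
\]
\end{theorem}

For a fixed model and accuracy, this reads $t^{1+o(1)}$ symbols in total, against order $t^2$ in \eqref{eq:hkz}.

\begin{remark}
Like \eqref{eq:hkz}, our bounds adapt to alphabets in which most symbols are rare. Appendix \ref{a:large} replaces $n$ by an effective alphabet size.
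\end{remark}

\subsubsection{Lower Bounds}

The computational lower bound uses a special case of the hypergraphic planted clique conjecture; see \cite{ZX} and \cite[Conjecture 1]{LZ}.

\begin{conjecture}\label{conj}
Fix $j\ge2$. Consider a $j$-uniform hypergraph on $jq$ vertices whose edges are present independently with probability $1/2$. Under the alternative, all edges inside a uniformly random set of $\lceil jq^{1/4}\rceil$ vertices are added. No randomized polynomial-time test has error probabilities summing to at most $1/2$ for all large $q$.
\end{conjecture}

\begin{theorem}\label{t:lower}
\begin{enumerate}
\item There are absolute constants $c,C>0$ with the following property. Let $m\ge2$, $n\ge2m$, $mn\ge C$, $t\ge3$, $\sigma\le1/(4m)$ and $\epsilon\le c$. Any learner that has error at most $\epsilon$ with probability $2/3$, on all stationary HMMs obeying Condition \ref{c:rank}, uses at least $c\,mn/\epsilon^2$ sequences.
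\item Assume Conjecture \ref{conj}, and let $A>0$ be any constant. No learner running in time polynomial in $n,1/\sigma,t$ achieves $\epsilon=\eta=1/20$, on all HMMs obeying Condition \ref{c:rank}, from
\[
\big((n/\sigma)\ln t\big)^A\exp\big(\tfrac1{20}\sqrt{\ln t\,\ln n}\big)
\]
sequences.
\end{enumerate}
\end{theorem}

The first part matches the leading term of Theorem \ref{t:main}. The second matches the horizon dependence of Theorem \ref{t:horizon} up to the constant in the exponent. Under the conjecture, it also shows that Corollary \ref{c:stat} does not extend to all initial laws.

\section{Proofs}

In the upper bounds, $C$ is chosen after $C_1$ and $C_2$. In particular, $N\ge\kappa^C$ ensures $\delta\le r/2$.

\subsection{Estimation Errors}

When $t\ge2\ell$ we have $t'\ge t/2$. Hence $1/2\le Z\le1+\ln t$ and $1/t\le\omega_1\le2/\beta$. Let $\bar\mu$ be the average of $\sum_s\omega_se_{h_s}$ over the second batch, and put $\bar P=P^\ell_{\bar\mu}$. These objects are random and unobserved. We compare the data with $\bar P$ and not with its expectation, which is why no mixing assumption is needed.

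\begin{lemma}\label{l:good}
For a suitable $C_1$, the following hold with probability at least $1-\eta/2$, after relabeling the states.
\begin{enumerate}
\item $(T,O)\in\cB$ and $|\pi-\pi_0|_\infty\le\delta\sqrt\tau$.
\item If $t\ge2\ell$, then $\bar\mu\ge\frac12\sum_s\omega_sT^{s-1}\pi\ge\nu_0$.
\item If $t\ge2\ell$, then $|\bar\mu-\mu_0|_\infty\le\delta$ in \textsc{ProperHMM}.
\end{enumerate}
\end{lemma}

\begin{proof}
Apply Lemma \ref{l:sample} of Appendix \ref{a:sample} to the triples, with uniform weights on $[\tau]$. The pooled table is within $K/\sqrt{N\tau}$ of $P^3_\nu$ for some $\nu$, and Condition \ref{c:occ} gives $\nu\ge\sigma/(2m)$. By Lemma \ref{l:pilot}, $(T_0,O_0)$ is within $K/\sqrt{N\tau}$ of $(T,O)$.

Apply Lemma \ref{l:sample} again, to single symbols. The two vectors that we invert are within $K/\sqrt N$ of $O\pi$ and within $K/\sqrt{N\tau}$ of $O\bar\mu$. Since $\sigma_m(O_0)\ge\sigma/2$, inversion recovers $\pi$ and $\bar\mu$ with errors of the same form. None of these bounds involves $C_1$, so we choose it to dominate them all. Item 2 is the last claim of Lemma \ref{l:sample}, together with $\omega_1\pi/2\ge\nu_0$.
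\end{proof}

\begin{lemma}\label{l:like}
Let $t\ge2\ell$. For a suitable $C_2$, with probability at least $1-\eta/10$, every admissible $c$ and every $c^*$ that represents $\bar P$ satisfy
\[
\cL(c)-\cL(c^*)\le\rho-\tfrac14H^2(g_c,\bar P).
\]
\end{lemma}

\begin{proof}
Condition on step 1, which fixes the family $f_c$. For any two coefficient vectors, $\phi=\ln(g_c/g_{c^*})$ satisfies $|\phi|\le B:=\ln(3/\xi)\le K$. Put $\lambda=1/(2B+4)$.

Round the scaled entries $c_{h,\alpha}/\delta^{|\alpha|}\in[-1,1]$ to a grid of spacing $\xi^2$. This changes $g_c$ by at most $\xi^2G$, and so changes $\ln g_c$ by at most $\xi$. The logarithm of the number of pairs of grid points is at most $Kd^k$. By Lemma \ref{l:sample} and a union bound, all pairs $c,c^*$ satisfy
\[
\wh\E\phi\le\sum_w\bar P\,(\phi+\lambda\phi^2)+K\Big(\xi+\frac{d^k}{N\beta}\Big).
\]
If $c^*$ represents $\bar P$, then it is admissible, and replacing $\bar P$ by $f_{c^*}$ on the right costs at most $K\xi$. For admissible $c$ we obtain
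\[
\cL(c)-\cL(c^*)=\wh\E\phi-\sum_wf_{c^*}(e^\phi-1)\le-\sum_wf_{c^*}\big(e^\phi-1-\phi-\lambda\phi^2\big)+K\Big(\xi+\frac{d^k}{N\beta}\Big).
\]
The function $e^\phi-1-\phi$ is at least $\phi^2/(2+|\phi|)\ge2\lambda\phi^2$, and it is also at least $(e^{\phi/2}-1)^2$. So the last sum is at least $\frac12H^2(g_c,f_{c^*})\ge\frac14H^2(g_c,\bar P)-\frac92m\xi$.
\end{proof}

We assume the events of these two lemmas for the rest of the upper bounds.

\subsection{Proof of Theorem \ref{t:main}}

Here $k=1$ and $\beta=\tau$, so $\delta^2$, $\xi$ and $\rho$ are all at most $K/(N\tau)$. We first show that the weights $\omega_s$ cover every starting state at every time scale.

\begin{lemma}\label{l:cover}
If $t\ge2\ell$, then $S_ae_h\le Ka\,\bar\mu$ for all $h\in[m]$ and $a\le t$.
\end{lemma}

\begin{proof}
For $j\le t'$, Lemma \ref{l:good} gives $S_j\pi\le2\bar\mu/\omega_j\le K\max(j,\tau)\bar\mu$. This extends to $j\le2t\le4t'$. Indeed, every probability vector is at most $(m/\sigma)\pi$, so
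\[
S_{4t'}\pi=\sum_{i=0}^3S_{t'}T^{it'}\pi\le(4m/\sigma)S_{t'}\pi .
\]
Condition \ref{c:occ} gives $e_h\le(m/(\sigma\tau))S_\tau\pi$. Also $S_aS_\tau\le\min(a,\tau)S_{a+\tau}$. Therefore
\[
S_ae_h\le K\,\frac{\min(a,\tau)\,(a+\tau)}{\tau}\,\bar\mu\le2Ka\,\bar\mu.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:flat}
The true HMM $\theta$ lies in $\cC$. Moreover, for some $\Delta\le Kt/(N\tau)$, every $\theta'\in\cC$ satisfies
\[
\|P_{\theta'}-\langle y(\theta'),\psi\rangle\|_1\le\Delta .
\]
\end{lemma}

\begin{proof}
If $t<2\ell$, Lemma \ref{l:good} gives $\theta\in\cC$. Otherwise it gives $\vartheta^*=(\bar\mu,T,O)\in\Theta$, and the coefficient vector of $\vartheta^*$ represents $\bar P$. All points of $\Theta$ give admissible vectors, by Lemma \ref{l:trunc}. Lemma \ref{l:like} then gives
\begin{equation}\label{eq:slack}
\cL(\vartheta^*)\ge\cL(\vartheta_1)-\rho,
\end{equation}
so $\theta\in\cC$. In the other direction, each $\vartheta=(\mu,T',O')\in\cS$ has $\cL(\vartheta)\ge\cL(\vartheta^*)-3\rho$. Its coefficient vector $c$ therefore has $H^2(g_c,\bar P)\le16\rho$. Since $c$ represents $P'^\ell_\mu$,
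\begin{equation}\label{eq:hell}
H^2(P'^\ell_\mu,\bar P)\le K/(N\tau).
\end{equation}

We claim that every $\theta'\in\cC$ satisfies
\begin{equation}\label{eq:sqrt}
\|A'^{(a)}-A^{(a)}\|^2\le Ka/(N\tau)\qquad\text{for all }a\le t .
\end{equation}
For $a<2\ell$ this follows from \eqref{eq:box}. For larger $a$, fix $h$ and use Lemma \ref{l:extend} twice, each time with length $a+1$, start $e_h$ and $g=P'^\ell_\mu$. Use it first for $(T,O)$ with $\nu=\bar\mu$. There Lemma \ref{l:cover} allows $\Lambda=Ka$, and \eqref{eq:hell} bounds the Hellinger term. Use it next for $(T',O')$ with $\nu=\mu$, where the Hellinger term vanishes. The two laws $Q$ have the same kernel, and their initial segments differ by at most $4n\ell\delta$. Hence
\[
\|P'^{a+1}_{e_h}-P^{a+1}_{e_h}\|_1^2\le Ka/(N\tau).
\]
Since $P_{e_h}^{a+1}(wx)=(OA_we_h)_x$, the first part of \eqref{eq:box} gives
\[
\gamma\sum_{w\in[n]^a}\|(A'_w-A_w)e_h\|_1\le\|P'^{a+1}_{e_h}-P^{a+1}_{e_h}\|_1+2n\delta .
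\]
This proves \eqref{eq:sqrt}.

Both $\theta'$ and $\theta_1$ satisfy \eqref{eq:sqrt}. So Lemma \ref{l:lin} applies with $(T'',O'')=(T_1,O_1)$ and $\varrho=K/(N\tau)$. Finally,
\[
P_{\theta'}(w)-\langle y(\theta'),\psi(w)\rangle=\mathbf 1^\top R_t(w)\pi_0+\mathbf 1^\top(A'_w-A''_w)(\pi'-\pi_0).
\]
The $L_1$ norm of the right side is at most $\|R_t\|+\sqrt{t\varrho}\cdot m\delta\sqrt\tau\le Kt/(N\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write $z=z_\Sigma$, so that $\|z(w)\|_{\Sigma^{-1}}\le1$ for all $w$. The third batch is independent of $z$. A second moment bound and McDiarmid's inequality give, with probability at least $1-\eta/10$,
\[
\|\wh z-\E z\|_{\Sigma^{-1}}\le\big(1+\sqrt{2\ln(10/\eta)}\big)/\sqrt N .
\]
By \eqref{eq:lewis}, $\Sigma\succeq I/(2N)$. Also $\|y(\theta')\|_2^2\le1+m\delta^2\tau+4d\delta^2\le2$ on $\cC$. It follows that $\|(\wh\Gamma-\Gamma)y(\theta')\|_{\Sigma^{-1}}\le1/\sqrt N$ on $\cC$. By Lemma \ref{l:flat},
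\[
\|\Gamma y(\theta)-\E z\|_{\Sigma^{-1}}=\Big\|\frac{y(\theta)}N+\sum_wz(w)\big(\langle y(\theta),\psi(w)\rangle-P(w)\big)\Big\|_{\Sigma^{-1}}\le\frac2{\sqrt N}+\Delta .
\]
Thus $J(\theta)\le\Delta+O(\sqrt{\ln(2/\eta)/N})$, which is at most $1/2$. Section \ref{s:comp} finds $\wh\theta\in\cC$ with $J(\wh\theta)\le J(\theta)+1/\sqrt N$. The vector $e=y(\wh\theta)-y(\theta)$ then satisfies
\[
\|e\|_\Gamma\le\sqrt2\,\|\Gamma e\|_{\Sigma^{-1}}=O\big(\Delta+\sqrt{\ln(2/\eta)/N}\big).
\]
The choice of $\Sigma$ converts this norm to $L_1$ without a condition number. We have
\[
\sum_w\|\psi(w)\|_{\Sigma^{-1}}=\tr\big(\Sigma^{-1}(\Gamma-I/N)\big)\le2D,
\]
so by Cauchy--Schwarz,
\[
\|\langle e,\psi\rangle\|_1^2\le2D\sum_w\frac{\langle e,\psi(w)\rangle^2}{\|\psi(w)\|_{\Sigma^{-1}}}\le2D\,\|e\|_\Gamma^2 .
\]
Apply Lemma \ref{l:flat} to both $\theta$ and $\wh\theta$, and use $D\le4mn$:
\[
\|P_{\wh\theta}-P\|_1\le2\Delta+\sqrt{2D}\,\|e\|_\Gamma\le O\left(\sqrt{\frac{mn\ln(2/\eta)}N}\right)+\frac{Kt}{N\tau}\le\epsilon .
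\]
The randomized computations of Section \ref{s:comp} fail with probability at most $\eta/10$, so the total failure probability is below $\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{t:horizon}}

Here $\tau=1$ and $\beta=t$, so the weights are uniform. By \eqref{eq:box}, the HMM $(\pi_0,T_0,O_0)$ has $L_1$ error at most $m\delta+4na\delta\le K/\sqrt N$ at every length $a<2\ell$. This settles the case $t<2\ell$, and in the other case it controls the first $\ell-1$ symbols.

Let $t\ge2\ell$. By Lemma \ref{l:trunc}, some $c^*$ represents $\bar P$. Since $\cL(\wh c)\ge\cL(c^*)-\rho$, Lemma \ref{l:like} gives $H^2(g_{\wh c},\bar P)\le8\rho$. Lemma \ref{l:good} gives $S_{t'}\pi\le2t\bar\mu$. Lemma \ref{l:extend}, with $b=\pi$, $\nu=\bar\mu$ and $\Lambda=2t$, now yields
\[
\|\wh P-P\|_1^2\le\frac KN+Kt\rho\le\frac{Kd^k}N+Kt\Big(\frac K{\sqrt N}\Big)^{k+1}.
\]
None of the exponents hidden in $K$ depends on $k$. So the right side is at most $\epsilon^2$ when $C$ is large.

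For the stated $k$, both $d^{k-1}$ and $t^{2/(k+1)}$ are at most $\exp(\sqrt{2\ln t\ln d})$. The last claim follows from $\epsilon^{-4/(k+1)}\le\epsilon^{-2}$, $d\le n^3$ and $d+1\le\kappa^2$. \qed

\subsection{Running Time}\label{s:comp}

\paragraph{The likelihood.}
For a given $w$, the forward recursion over polynomials truncated at degree $k$ computes all the needed $F_{h,\alpha}(w)$. Its cost is polynomial in $\ell$ and $d^k\le N$. The law $G/\|G\|_1$ is that of an explicit HMM: add $r$ to each entry of $(T_0,O_0)$, normalize, and start uniformly. So we can evaluate $G$ and sample from it.

The ratio $g_c/G$ lies in $[0,3]$. It is convex in the scaled coefficients, and $1$-Lipschitz in them for $|\cdot|_\infty$. By Hoeffding's inequality and a grid, a synthetic sample of polynomial size gives a convex approximation to $\|g_c\|_1$ that is uniformly within $\rho/4$. The terms $\ln f_c$ are $1/\xi$-Lipschitz on the admissible polytope. Both maximizations of $\cL$ can therefore be done by the ellipsoid method \cite{GLS}.

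\paragraph{The matrix $\Sigma$.}
Let $Q$ be the length-$t$ law of the HMM obtained by adding $1/(2nt)$ to every entry of $\theta_1$ and normalizing. Before normalization its total mass is at most $4$. The polynomial $P_{\theta'}(w)$ has nonnegative coefficients, so $\|\psi(w)\|_1\le BQ(w)$ with $B=8nt$. The vector $\psi(w)$ is computed by differentiating the forward recursion.

Thus $\Phi(\Sigma)-I/N$ is the mean, under $Q$, of a computable positive semidefinite matrix of norm at most $B\|\Sigma\|_2^{1/2}$. Start from $\Sigma_0=I$, and let $\Sigma_{i+1}$ be a Monte Carlo estimate of $\Phi(\Sigma_i)$. All iterates lie between $I/N$ and $4B^2I$. So polynomially many fresh synthetic samples per iteration give accuracy $1/(100N)$.

Define the distance between $\Sigma$ and $\Sigma'$ as the least $\ln\lambda$ such that $\Sigma\preceq\lambda\Sigma'$ and $\Sigma'\preceq\lambda\Sigma$. For $\lambda\ge1$, the relation $\Sigma\preceq\lambda\Sigma'$ implies $\Phi(\Sigma)\preceq\sqrt\lambda\,\Phi(\Sigma')$. So $\Phi$ at least halves distances. Because $\Phi\succeq I/N$, each Monte Carlo error is at most $0.02$ in this distance. The distance $d_i$ between $\Sigma_i$ and $\Phi(\Sigma_i)$ therefore obeys $d_{i+1}\le d_i/2+0.03$. After $O(\log\log(BN))$ iterations, \eqref{eq:lewis} holds with $\Sigma=\Sigma_i$ and $\wh\Gamma=\Sigma_{i+1}$.

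\paragraph{The final program.}
Over the explicit polytope of pairs $(\pi',\vartheta)$ with $\vartheta\in\Theta$, minimize the convex function
\[
J(\theta')+\rho^{-1}\big(\cL(\vartheta_1)-\rho-\cL(\vartheta)\big)_+
\]
to within $1/\sqrt N$. On $\Theta$ we have $\|g_c\|_1=1+2\xi\|G\|_1$, because total mass has derivative zero along stochastic directions. So $\cL$ can be evaluated exactly there. By \eqref{eq:slack}, the truth pays no penalty, and it has $J(\theta)\le1/2$. The solution therefore pays penalty at most one, which places it in $\cC$. It also satisfies $J(\wh\theta)\le J(\theta)+1/\sqrt N$. If $t<2\ell$, then $\cC$ is itself an explicit polytope and no penalty is needed.

\subsection{Proof of Theorem \ref{t:lower}}

Symbols introduced in this subsection are local to it.

\begin{proof}[Proof of part 1]
Take $T=I$ and uniform $\pi$, and let $p=\lfloor(n-m)/2\rfloor\ge n/6$. Fix signs $s\in\{\pm1\}^{m\times p}$ and $\zeta\le1/(2\sqrt t)$. State $h$ emits a private tag with probability $1/2$. For $i\in[p]$, it emits the shared symbol $(i,\pm)$ with probability $(1\pm\zeta s_{h,i})/(4p)$. Then $\sigma_m(P_{2,1})\ge1/(4m)$.

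Suppose that $s$ and $s'$ differ in a fraction $f_h$ of row $h$. In state $h$, the set $\{(i,s_{h,i}):i\in[p]\}$ has probability $(1+\zeta)/4$ under $s$, and a probability smaller by $\zeta f_h/2$ under $s'$. For $b=\lfloor(t-2)/4\rfloor$ and $|u-1/4|\le\zeta/4$, Stirling's formula gives
\[
\frac{d}{du}\Pr[\Bin(t-1,u)>b]=(t-1)\Pr[\Bin(t-2,u)=b]=\Omega(\sqrt t).
\]
Restricting to sequences that begin with a tag, we get $\|P_s-P_{s'}\|_1=\Omega(\zeta\sqrt t\sum_hf_h/m)$. Revealing the state shows that the KL divergence between any two of these laws is $O(t\zeta^2)$.

By the Gilbert--Varshamov bound, there are $e^{mp/8}$ sign matrices that differ pairwise in at least a quarter of their entries. Let $\zeta$ be a large constant times $\epsilon/\sqrt t$. The corresponding laws are more than $2\epsilon$ apart, and their KL divergences are $O(\epsilon^2)$. By Fano's inequality, $\Omega(mp/\epsilon^2)$ sequences are needed.
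\end{proof}

For part 2 we hide the clique in a path of $j$ rare transitions. Completed paths change the law of a long sequence substantially, while incomplete paths are masked by a background process.

\begin{proof}[Proof of part 2]
Suppose such a learner exists. Fix a multiple $j$ of $8$ with $j>160A+80$, and let $q\to\infty$. Implied constants may depend on $j$. Split the vertices into $j$ parts, each identified with $[q]$. Under the alternative, let $V_i$ be the set of clique vertices in part $i$. With probability $1-o(1)$, every $|V_i|$ is $\Theta(q^{1/4})$. We condition on such sets. Put
\[
p_0=q^{-3j},\qquad p_1=q^{-j},\qquad \zeta=\prod_{i=1}^j\frac{|V_i|}{3q}=\Theta(q^{-3j/4}),\qquad p_*=\tfrac13\zeta\,p_0^j\,p_1^{1-j},
\]
and let $t=q^{3j/4+1}p_0^{-j}$ and $N=q^{j/8-2}$.

\emph{The models.} There is an idle state $\circ$, which emits the symbol $\circ$. The other states are triples $(c,i,v)$, with track $c\in\{0,1\}$, layer $i\in[j]$ and vertex $v\in[q]$. Such a state emits $(b,i,v)$, where $b$ is a fair bit if $c=0$, and $b=1$ if $c=1$. Thus $m=n=2jq+1$. The initial law is uniform.

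To \emph{enter} layer $i$ on track $0$ or track $1$ means to choose the vertex uniformly from $[q]$ or from $V_i$, respectively. The transitions are as follows.
\begin{itemize}
\item From $\circ$, enter layer $1$ on track $0$ with probability $p_0$, and on track $1$ with probability $p_*$. Otherwise stay.
\item From $(c,i,v)$, stay with probability $2^{-1-c}$. On leaving, if $i<j$, enter layer $i+1$ on the same track with probability $p_c$. In all other cases go to $\circ$.
\end{itemize}
Call the resulting law $P$. The null law $P_0$ is obtained by replacing $p_*$ and $p_1$ with zero. It does not depend on the clique.

With $p_0=p_1=p_*=0$, the transition matrix would have an inverse with absolute column sums at most $7$. Both actual matrices differ from that one by $o(1)$ in the same norm, so $\sigma_m(T)\ge1/(8\sqrt n)$. The matrix $O$ is block diagonal, with $\sigma_m(O)\ge1/3$. Hence both models obey Condition \ref{c:rank} with $\sigma=n^{-2}$ for large $q$. Since $t\le n^{4j^2}$, the learner runs in time polynomial in $q$ and uses at most $n^{4A+j/10}\le N$ sequences.

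\emph{Cycles.} A \emph{cycle} is the word emitted from one visit to $\circ$ until just before the next. Its \emph{depth} is the last layer it reaches, or $0$ if it reaches none. A sequence consists of an initial segment followed by independent cycles. Let $U_i$ be the law of a track-$0$ cycle of depth $i$. Let $E_i$ be the event that all its bits are $1$ and its vertices lie in $V_1,\dots,V_i$.

A stay in one track-$0$ state has length $a$ and all bits $1$ with probability $4^{-a}$, and these probabilities sum to $1/3$. A stay in a track-$1$ state has length $a$ with probability $3\cdot4^{-a}$. So a track-$1$ cycle of depth $i$ has law $U_i(\cdot|E_i)$, and $U_i(E_i)\ge U_j(E_j)=\zeta$. Under $P$, a cycle has depth $j$ with probability $p_0^j(1+\zeta/3)$, and its law is then
\[
U_*=\frac{U_j+(\zeta/3)\,U_j(\cdot|E_j)}{1+\zeta/3}.
\]

\emph{Generating cycles of depth $j$.} Let $\lambda=q^{-j/8}$. Let $R_1$ be the law of $X1[X\le2]$ for $X\sim\Poi(4\lambda/3)$. Since $(4/3)^2<2$ and $2e^{-\lambda}\ge1$, the difference $R_0=2\Poi(\lambda)-R_1$ is a probability distribution.

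For each $v\in[q]^j$, draw $X_v$ from $R_1$ if $v$ is an edge and from $R_0$ otherwise. Generate $X_v$ cycles from $U_j$ conditioned on having vertices $v$ and all bits $1$. Also generate $\Poi((3^j-1)\lambda)$ cycles from $U_j$ conditioned on having vertices $v$ and some bit $0$. List all these cycles in random order.

The $X_v$ are independent. Outside the clique they are exactly $\Poi(\lambda)$. Inside it they are $\Poi(4\lambda/3)$, up to a total variation error of $O(q^{j/4}\lambda^3)=o(1)$ in all. So under the null, the list is an i.i.d.\ sample from $U_j$ whose size is Poisson with mean $\Theta(q^{7j/8})$. Under the alternative, it is within $o(1)$ of such a sample from $U_*$.

\emph{Generating sequences.} We build $N+1$ sequences. Each begins with one stay in a uniformly random state, which is omitted if that state is $\circ$. It continues with cycles drawn as under $P_0$, except that each cycle of depth $j$ is taken from the list. The expected demand on the list is at most $(N+1)tp_0^j=O(q^{7j/8-1})$, so the list suffices with probability $1-o(1)$. Forbidding an advance out of the initial state costs $O(Np_1)=o(1)$ in total variation. Under the null, the sequences are therefore within $o(1)$ of independent draws from $P_0$.

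Under the alternative, we bound the $\chi^2$ divergence of the true cycle law from the simulated one. Depth $0$ contributes at most $2p_*^2\le\zeta^2p_0^j$. Depth $j$ contributes $\zeta^2p_0^j/9$. A depth $0<i<j$ contributes at most
\[
\frac{(p_*p_1^{i-1})^2}{p_0^i(1-p_0)\,U_i(E_i)}\le2\zeta p_0^j\Big(\frac{p_0}{p_1^2}\Big)^{j-i}\le2\zeta p_0^jq^{-j}=O(\zeta^2p_0^j).
\]
The sequences are determined by their initial segments and $(N+1)t$ cycles. The total KL divergence of these cycles is $O(Ntp_0^j\zeta^2)=o(1)$. So the sequences are within $o(1)$ of independent draws from $P$.

\emph{The test.} We first check that $P$ and $P_0$ are nearly singular. A cycle has length at least $1$ and mean length $1+o(1)$, and the initial segment has mean length $O(1)$. So the first $\lfloor t/2\rfloor$ cycles end before time $t$ with probability $1-o(1)$. Count those that have depth $j$ and lie in $E_j$. The count is binomial, with mean $\Theta(q)$ under $P_0$ and $4/3$ times that mean under $P$. Chebyshev's inequality gives $\sum_w\min(P(w),P_0(w))=o(1)$.

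Run the learner on the first $N$ sequences, and let $w$ be the last one. Report a clique if $\wh P(w)\ge2P_0(w)$. If $\|\wh P-P_0\|_1\le1/20$, then $P_0\{\wh P\ge2P_0\}\le1/20$. If $\|\wh P-P\|_1\le1/20$, then
\[
P\{\wh P<2P_0\}\le P\{\wh P<P/2\}+P\{P<4P_0\}\le1/10+o(1).
\]
Adding the learner's failure probability under each hypothesis, the errors sum to at most $1/4+o(1)$. This contradicts Conjecture \ref{conj}.
\end{proof}

\appendix

\section{Sample Complexity Bound}\label{a:sample}

Fix a length $a$ and nonnegative weights $\omega_1\ge\omega_2\ge\cdots$ that sum to one and vanish after time $t-a+1$. Over $N$ independent sequences, let $\wh\E\phi$ be the average of $\sum_s\omega_s\phi(x_{s:s+a-1})$, and let $\bar\mu$ be the average of $\sum_s\omega_se_{h_s}$.

\begin{lemma}\label{l:sample}
Let $\lambda,z>0$, and let $\phi:[n]^a\to\R$ satisfy $\lambda|\phi|\le1$. With probability at least $1-e^{-z}$,
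\[
\wh\E\phi\le\sum_wP^a_{\bar\mu}(w)\big(\phi(w)+\lambda\phi(w)^2\big)+\frac{a\omega_1z}{\lambda N}.
\]
In particular, the weighted frequency of a word $w$ is within $(1+az)\sqrt{\omega_1/N}$ of $P^a_{\bar\mu}(w)$ with probability at least $1-2e^{-z}$. Finally, $\bar\mu\ge\frac12\E\bar\mu$ with probability at least $1-me^{-N\sigma/(16m)}$.
\end{lemma}

\begin{proof}
Given $h_{1:s}$ and $x_{1:s-1}$, the word $x_{s:s+a-1}$ has law $P^a_{e_{h_s}}$. We have $e^y\le1+y+y^2$ for $|y|\le1$, and $\omega_s\le\omega_1$. So the variable
\[
X_s=\frac{\lambda\omega_s}{\omega_1}\Big(\phi(x_{s:s+a-1})-\sum_wP^a_{e_{h_s}}(w)\big(\phi(w)+\lambda\phi(w)^2\big)\Big)
\]
satisfies $\E[e^{X_s}\mid h_{1:s},x_{1:s-1}]\le1$. Let $Y_i$ be the sum of the $X_s$ over all sequences and all $s\equiv i\pmod a$. These words do not overlap, so $\E e^{Y_i}\le1$. By convexity, $\E\exp(\frac1a\sum_iY_i)\le1$. Markov's inequality gives the first claim. For the second, take $\phi=\pm1[\cdot=w]$ and $\lambda=\sqrt{\omega_1/N}$.

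For the last claim, let $W=\sum_s\omega_s1[h_s=h]$. The weights are nonincreasing, so the Markov property gives
\[
\E W^2\le2\,\E W\cdot\E[W\mid h_1=h]\le2(\E W)^2/\pi_h .
\]
The average of $N$ independent copies of a nonnegative $W$ is below $\E W/2$ with probability at most $\exp(-N(\E W)^2/(8\E W^2))$. Now use \eqref{eq:cons} and a union bound over $h$.
\end{proof}

\section{Recovering the Observation and Transition Matrices}\label{a:pilot}

We use the method of \cite{MR,AHK}, which is also described in \cite[Appendix C]{HKZ}. Our triples are dependent, so we state its guarantee for an arbitrary perturbation.

\begin{lemma}\label{l:pilot}
Let $\nu\ge\sigma/(2m)$ be a probability vector, and let $\varepsilon\le\kappa^{-C_0}$ for a large absolute constant $C_0$. From a table within $\varepsilon$ of $P^3_\nu$ entrywise, one can compute stochastic matrices $T_0,O_0$ in polynomial time. With probability at least $1-\eta/10$, they are within $K\varepsilon$ of $T,O$ after relabeling the states.
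\end{lemma}

\begin{proof}
Write $X\approx Y$ if $\|X-Y\|_2\le K\varepsilon$, and use hats for quantities computed from the table. We use Weyl's inequality and the bound
\[
\|X^+-Y^+\|_2\le2\max(\|X^+\|_2,\|Y^+\|_2)^2\,\|X-Y\|_2
\]
from \cite[Theorem III.3.8]{SS}.

Let $M_x$ be the slice of $P^3_\nu$ with middle symbol $x$, so that $M_x=OTO_xT\diag(\nu)O^\top$. By \eqref{eq:cons}, $M=\sum_xM_x$ has $\sigma_m(M)\ge1/K$. Let $U$ hold the top $m$ left singular vectors of $\wh M$. Then $\sigma_m(U^\top M)\ge\sigma_m(\wh M)-K\varepsilon\ge1/K$. So $R=U^\top OT$ has $\|R\|_2,\|R^{-1}\|_2\le K$, and
\[
\wh C_x:=U^\top\wh M_x(U^\top\wh M)^+\approx RO_xR^{-1}.
\]

The columns of $O$ are at distance at least $\sqrt2\sigma$ from one another. Hence, with probability at least $1/2$, a standard Gaussian $g\in\R^n$ has $\|g\|_1\le4n$ and the entries of $O^\top g$ are separated by $\sigma/(2m^2)$. Draw $O(\ln(2/\eta))$ Gaussian vectors and discard those with $\|g\|_1>4n$. Keep the one for which the eigenvalues of $\wh C=\sum_xg_x\wh C_x$ are best separated.

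For every candidate, $R^{-1}\wh CR\approx\diag(O^\top g)$. By Gershgorin's theorem, the eigenvalues match the entries of $O^\top g$ to within $K\varepsilon$. So for the chosen $g$, these entries are separated by $\sigma/(4m^2)$, and the eigenvalues are real and simple. Scale an eigenvector of $R^{-1}\wh CR$ so that its largest entry in absolute value equals one. By the eigenvalue equation and the separation, all its other entries are at most $K\varepsilon$ in absolute value.

Up to the order and scaling of its columns, the eigenvector matrix $V$ of $\wh C$ is therefore $RY$ with $Y\approx I$. The diagonal of $V^{-1}\wh C_xV$ does not depend on the scaling, and it is $\approx O_x$. These diagonals form a matrix $\wh O\approx O$. The law of the first pair is $OT\diag(\nu)O^\top$. Multiplying its estimate by $\wh O^+$ on the left and $(\wh O^+)^\top$ on the right gives a matrix $\approx T\diag(\nu)$. Dividing each column by its sum gives $\wh T\approx T$. Finally, project the columns of $\wh T$ and $\wh O$ onto the simplex.
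\end{proof}

\section{Large Observation Spaces}\label{a:large}

Let $\epsilon'=\sigma\epsilon/8$. Suppose we are given $n_0$ such that some $n_0$ \emph{frequent} symbols carry all but $\sigma\epsilon'/(2t\sqrt m)$ of the law of $x_2$. This is the effective alphabet size of \cite{HKZ}, at a polynomially related threshold. We show that Theorems \ref{t:main} and \ref{t:horizon} hold with $n$ replaced by $O(n_0+\ln(1/\eta))$.

Row $h$ of $T\diag(\pi)O^\top$ sums to $\Pr[h_2=h]$, so Condition \ref{c:rank} implies $\Pr[h_2=h]\ge\sigma/\sqrt m$. Hence every state emits an infrequent symbol with probability at most $\epsilon'/(2t)$. Draw $N_0=\lceil2(n_0+\ln(3/\eta))/\epsilon'\rceil$ extra sequences, and merge all symbols not seen in them into one.

The number of occurrences of infrequent symbols is dominated by a binomial variable with mean $N_0\epsilon'/2$. So with probability at least $1-\eta/3$, the new alphabet has size $O(n_0+\ln(1/\eta))$. Next take a union bound over the $2^{n_0}$ sets of frequent symbols. With probability at least $1-\eta/3$, the unseen frequent symbols appear in a fresh sequence with probability at most $\epsilon'/2$.

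Merging then alters a sequence with probability at most $\epsilon'$. It changes $P$ and $P_{2,1}$ by at most $\sigma\epsilon/4$ in entrywise $L_1$ norm. The merged HMM therefore obeys Conditions \ref{c:rank} and \ref{c:occ} with $\sigma/2$ in place of $\sigma$, and we learn it with parameters $\epsilon/2$ and $\eta/3$. The $N_0$ extra sequences are absorbed by the terms containing $\kappa^C$.

\end{document}
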